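# Minimax Rates and Stage Sizes for Optimizing Treatment Assignment in Trials with Additive Stage Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-stage trial can use its interim analyses to learn the propensity score that minimizes the variance of the estimated treatment effect. We determine how fast the optimal variance can be approached, over all designs and all estimators, when each stage adds an unknown shift to the outcomes in both arms. The estimand is a mean difference. The conditional means, standard deviations and shifts have known Hölder smoothness $\beta$ in $d$ covariates, and the variances and covariate density are bounded above and below. Write $r=2\beta/(2\beta+d)$. With $n$ patients and a fixed number $k\ge2$ of stages, the minimax excess of $n$ times the mean squared error over the optimal variance has order $n^{-\alpha}$. For covariate-dependent shifts, $\alpha=(r-r^k)/(1-r^k)$, and averaging stage-specific augmented estimators is rate-optimal. For constant shifts, $\alpha=\min[r,(k-1)r/\{1+(k-1)r\}]$, which is strictly larger once $k\ge3$. Exactly $2+\lceil2\beta/d\rceil$ stages are then needed to match a fully sequential trial without shifts. The design attaining this rate ignores covariates in randomization until the last stage, and its early stages target a ratio different from the usual optimal allocation. Choosing stage sizes at the interim analyses improves neither rate.

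## 1 Introduction

The precision of a randomized trial depends on its treatment assignment mechanism. Zhang, Zhang and Liu (2023) characterize the best mechanism under covariate-independent randomization (CIR) and under covariate-dependent randomization (CDR). Both optima involve unknown conditional variances. Zhang, Zhang and Liu (2025), hereafter ZZL, estimate these variances at interim analyses and update the assignment mechanism accordingly. They combine stage-specific augmented estimators using inverse-variance weights and prove optimality within that class of estimators. They leave open how patients should be divided among the stages.

For identically distributed patients, much is known about the room for improvement. The optimal CDR variance is a first-order lower bound for adaptive designs (Armstrong, 2022) and a finite-sample bound for unbiased estimators (Li, Simchi-Levi and Zhao, 2024). Pooling the data lets a later stage compensate for the allocation of an earlier one (Hahn, Hirano and Karlan, 2011), and it asymptotically dominates the averaging of stage-specific estimators (Li and Owen, 2023). The work closest to ours is that of Li and Simchi-Levi (2026). Using a logarithmic number of batches, they obtain the minimax rate of convergence to the optimal variance up to logarithmic factors. Stage sizes have been studied by Zhao (2023), who proposes geometric growth in the absence of covariates, and by Yamin (2026) for two-wave experiments. Wang et al. (2026) derive a similar two-stage trade-off for outcome sampling.

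Compensation requires comparing patients from different stages, so it is exposed to drift in the outcomes. Drift is a long-standing objection to adaptive randomization (Korn and Freidlin, 2011; Villar, Bowden and Wason, 2018). The usual remedy is to compare treatments within stages (Karrison, Huo and Chappell, 2003), as the ZZL class does for a mean difference. How much of the efficiency lost in this way is a necessary cost of protection against drift?

In this article, we answer that question at the level of rates, for additive stage effects shared by the two arms and under the smoothness and boundedness conditions of Section 2. If the stage effects depend on covariates, no design or estimator improves on the rate of within-stage comparison. With two stages, a single unknown constant shift already has this consequence. With constant shifts and three or more stages, a polynomial improvement is possible. The reason is that only one scalar component of each stage's allocation error is beyond later repair, and this scalar is easier to learn than the optimal propensity score. Our minimax upper and lower bounds match without logarithmic factors, and they identify rate-optimal stage sizes.

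## 2 Preliminaries

Consider $k$ stages with sizes $n_1,\dots,n_k$. Write $N_s=n_1+\dots+n_s$ and $n=N_k$, with the conventions $n_0=N_0=1$. A patient in stage $s$ has covariates $W\in[0,1]^d$, $d\ge1$, and potential outcomes
$$
Y(a)=m_a(W)+\gamma_s(W)+\sigma_a(W)\varepsilon(a),\qquad a=0,1. \tag{1}
$$
The vectors $(W,\varepsilon(1),\varepsilon(0))$ are independent and identically distributed across patients. Given $W$, each $\varepsilon(a)$ has mean 0 and variance 1. We observe $(W,A,Y)$ with $Y=Y(A)$. Put $m_{sa}=m_a+\gamma_s$, $v_a=\sigma_a^2$ and $\tau=m_1-m_0$. The estimand $\delta=E\tau(W)$ is the same in every stage.

Fix known constants $\beta>0$ and $L\ge2$. We assume that:

- $W$ has an unknown density with values in $[1/L,L]$;
- $\sigma_a\ge1/L$ and $E\{\varepsilon(a)^8\mid W\}\le L^8$;
- $m_a$, $\sigma_a$ and $\gamma_s$ have $\beta$-Hölder norm at most $L$.

With $\ell=\lceil\beta\rceil-1$, this norm is the maximum of the supremum norms of the derivatives of orders $0,\dots,\ell$ and the $(\beta-\ell)$-Hölder constants of those of order $\ell$. Call the resulting model $\mathcal P_{\rm dep}$. Let $\mathcal P_{\rm con}$ be the submodel in which every $\gamma_s$ is constant, and $\mathcal P_0$ the submodel in which every $\gamma_s$ is zero. Throughout,
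$$
r=\frac{2\beta}{2\beta+d},\qquad \kappa=\frac1{2(1+L^2)},
$$
and $\|f\|^2=E f(W)^2$ for a fixed function $f$. Positive constants $c$ and $C$ may change from line to line. They depend only on $(\beta,d,L)$ unless stated otherwise.

A one-stage trial with propensity score $p$ has efficiency bound
$$
V(p)=\operatorname{var}\tau(W)+E\left\{\frac{v_1}{p}+\frac{v_0}{1-p}\right\}
=V_{\rm opt}+E\left\{\frac{(\sigma_1+\sigma_0)^2(p-p_{\rm opt})^2}{p(1-p)}\right\}, \tag{2}
$$
where
$$
p_{\rm opt}=\frac{\sigma_1}{\sigma_1+\sigma_0}\in[2\kappa,1-2\kappa],\qquad
V_{\rm opt}=\operatorname{var}\tau(W)+E(\sigma_1+\sigma_0)^2 .
$$
The best CIR probability is $\pi_{\rm opt}=(Ev_1)^{1/2}/\{(Ev_1)^{1/2}+(Ev_0)^{1/2}\}$.

A *design* may base assignments in stage $s$ on the covariates of all $n$ patients, external random numbers, and outcomes from earlier stages. This definition includes stratification, matching and covariate-adaptive randomization. Stage sizes are pre-specified unless stated otherwise. We define the *excess risk* and its minimax value by
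$$
\mathcal E(\widehat\delta;P)=nE_P(\widehat\delta-\delta)^2-V_{\rm opt}(P),\qquad
\mathcal R_{n,k}(\mathcal P)=\inf\ \sup_{P\in\mathcal P}\mathcal E(\widehat\delta;P).
$$
The infimum is over stage sizes, designs and estimators, biased or not.

To compare with ZZL, put $w_p=A/p(W)-(1-A)/\{1-p(W)\}$. Suppose patients in stage $s$ are randomized independently with propensity score $p_s$, and let $\widehat E_s$ denote the average over that stage. A *stagewise estimator* has the form
$$
\sum_{s=1}^k\eta_s\widehat E_s\left[g_{s1}(W)-g_{s0}(W)+w_{p_s}\{Y-g_{sA}(W)\}\right]. \tag{3}
$$
Here $p_s$ and $g_{sa}$ are determined by earlier stages, and the $\eta_s$ are nonrandom weights summing to one. This is the linear representation of the ZZL class for a mean difference. We allow $\eta_s$ and $g_{sa}$ to depend on the true $P$, so the oracle choices are included.

## 3 Adaptive Design

We first ask which allocations lose nothing to first order. Suppose a stage label $S$ is drawn independently of $W$, with $P(S=s)=t_s>0$. Treatment follows fixed, known propensity scores $p_s$ that are bounded away from 0 and 1. Consider the semiparametric model whose only restriction on outcomes is $E(Y\mid S,W,A)=m_A(W)+\gamma_S(W)$.

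**Theorem 1.** *At a distribution of the form (1) satisfying the boundedness and moment conditions of Section 2, the efficiency bound for $\delta$ is at least $V_{\rm opt}$. If the model allows covariate-dependent stage effects, equality holds if and only if $p_s=p_{\rm opt}$ almost surely for every $s$. If it allows only constant stage effects, equality holds if and only if*
$$
\sum_st_sp_s=p_{\rm opt}\ \text{ almost surely},\qquad
E\left\{\frac{p_s-p_{\rm opt}}{p_{\rm opt}(1-p_{\rm opt})}\right\}=0\ \text{ for every }s. \tag{4}
$$

The second condition in (4) is one equation per stage, so CIR can satisfy it. Its unique constant solution, which we call the *compatible allocation*, is
$$
\pi_{\rm com}=\frac{1+E(\sigma_1/\sigma_0)}{2+E(\sigma_1/\sigma_0)+E(\sigma_0/\sigma_1)}. \tag{5}
$$
A positive fraction of the patients can therefore be randomized with probability $\pi_{\rm com}$ at no first-order cost, provided a later stage compensates.

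The probabilities $\pi_{\rm com}$ and $\pi_{\rm opt}$ can favor opposite arms. Theorem 1 does not use smoothness or a density for $W$, so take two equally likely strata with $(\sigma_1,\sigma_0)=(8,4)$ and $(1,4)$. Then $p_{\rm opt}=(2/3,1/5)$ and $\pi_{\rm opt}\approx0.588$, whereas $\pi_{\rm com}=17/43\approx0.395$. Under constant stage effects, the bound equals $V_{\rm opt}$ if one third of the patients are randomized with probability $17/43$ and the rest with $(3p_{\rm opt}-\pi_{\rm com})/2\approx(0.802,0.102)$. If the first stage uses $\pi_{\rm opt}$, which is the target in the hybrid design of ZZL, no second stage restores that bound.

We now construct designs that learn these quantities. Divide every stage in advance into two folds whose sizes differ by at most one. Each fold has its own propensity scores, as in Li and Owen (2023), but here they are learned from the *other* fold. Give each patient an independent uniform variable $U$ and set $A=1\{U\le p_s(W)\}$.

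All our propensity scores lie in $[\kappa,1-\kappa]$. Hence
$$
\big(W,\ U,\ 1\{U\le\kappa\}Y(1),\ 1\{U>1-\kappa\}Y(0)\big) \tag{6}
$$
is observed whichever propensity score is used. We call (6) the patient's *learning data*. These data are independent across patients and unaffected by adaptation.

**Lemma 1.** *From the learning data of $\nu\ge4$ patients in stage $s$, one can construct uniformly bounded estimators $\widehat m_{sa}$, and estimators $\widehat p_s$ and $\widehat\pi_s$ with values in $[2\kappa,1-2\kappa]$, such that throughout $\mathcal P_{\rm dep}$,*
$$
E\|\widehat m_{sa}-m_{sa}\|^2+E\|\widehat p_s-p_{\rm opt}\|^2\le C\nu^{-r},\qquad
E(\widehat\pi_s-\pi_{\rm com})^2\le C\nu^{-\min(1,2r)}.
$$

Fix a fold, with stage sizes $\nu_1,\dots,\nu_k$ and total size $\nu$. All the estimators from Lemma 1 used in this fold are computed from the other fold. Both of our designs start with $p_1=1/2$.

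The *CDR design* uses $p_s=\widehat p_{s-1}$ for $s\ge2$.

The *hybrid design* uses CIR with $p_s=\widehat\pi_{s-1}$ for $1<s<k$. At the last interim analysis it sets
$$
\bar p=\widehat p_{k-1},\qquad p_k=\bar p+\sum_{s<k}\frac{\nu_s}{\nu_k}(\bar p-p_s). \tag{7}
$$
Thus $\sum_s\nu_sp_s=\nu\bar p$. If every $n_s\ge8$ and $N_{k-1}\le\kappa n_k/2$, then $\sum_{s<k}\nu_s\le\kappa\nu_k$, so $p_k\in[\kappa,1-\kappa]$.

## 4 Treatment Effect Estimation

Under either design, $\widehat\delta=(T_1+T_2)/n$, where $T_f$ is a total over all patients in fold $f$. We suppress $f$ and write $i\in s$ for the fold's patients in stage $s$. For the CDR design, we use a cross-fitted version of (3) with weights proportional to sample size:
$$
T=\sum_s\sum_{i\in s}\left[\widehat m_{s1}(W_i)-\widehat m_{s0}(W_i)+w_{p_s,i}\{Y_i-\widehat m_{sA_i}(W_i)\}\right]. \tag{8}
$$

For the hybrid design, define additive fitted means and residuals by
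$$
\widetilde m_{sa}=\widehat m_{ka}+\int_{[0,1]^d}(\widehat m_{s0}-\widehat m_{k0})(x)\,dx,\qquad
R_i=Y_i-\widetilde m_{sA_i}(W_i)\quad(i\in s),
$$
and use
$$
T=\sum_s\sum_{i\in s}\left\{\widehat m_{k1}(W_i)-\widehat m_{k0}(W_i)+w_{\bar p,i}R_i\right\}
-\sum_s\frac1{\nu_s-1}\sum_{\substack{i,j\in s\\ i\ne j}}w_{\bar p,i}\frac{A_jR_j}{p_s(W_j)}. \tag{9}
$$
The first sum is a pooled augmented estimator, and it is biased by the errors in the estimated stage effects. The second sum removes this bias exactly, without knowledge of the covariate distribution.

**Theorem 2.** *Let $k\ge2$ and $8\le n_1\le\dots\le n_k$.*

*(a) Under the CDR design, the estimator based on (8) is unbiased throughout $\mathcal P_{\rm dep}$, and*
$$
\sup_{\mathcal P_{\rm dep}}\mathcal E\le\frac Cn\sum_{s=1}^k\frac{n_s}{n_{s-1}^r}.
$$

*(b) Suppose also that $N_{k-1}\le\kappa n_k/2$. Under the hybrid design, the estimator based on (9) is unbiased throughout $\mathcal P_{\rm con}$, and*
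$$
\sup_{\mathcal P_{\rm con}}\mathcal E\le C\left\{n_{k-1}^{-r}+kn^{-r}+\frac1n\sum_{s<k}\frac{n_s}{n_{s-1}^{\min(1,2r)}}\right\}.
$$

*In either case, if the bound tends to zero, then $\sqrt n(\widehat\delta-\delta)/V_{\rm opt}^{1/2}$ converges in distribution to $N(0,1)$.*

*Remark 1.* In $\mathcal P_0$, one can take $\widetilde m_{sa}=\widehat m_{ka}$ and omit the second sum in (9). The same proof then gives excess risk at most $Cn_{k-1}^{-r}$. Two stages, with $n_1$ a small fixed fraction of $n$, attain $n^{-r}$ in that model. The additional stages required below are therefore due to the stage effects.

## 5 Lower Bounds and Stage-Specific Sample Sizes

The next result holds for every pre-specified schedule, with constants that do not depend on $k$.

**Theorem 3.** *For every design with stage sizes $n_1,\dots,n_k\ge1$ and every estimator,*
$$
\sup_{\mathcal P_0}\mathcal E\ge cN_{k-1}^{-r}-\frac Cn, \tag{10}
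$$
$$
\sup_{\mathcal P_{\rm con}}\mathcal E\ge\frac cn\max_s\frac{N_s}{N_{s-1}}-\frac Cn, \tag{11}
$$
$$
\sup_{\mathcal P_{\rm dep}}\mathcal E\ge\frac cn\max_s\frac{N_s}{N_{s-1}^r}-\frac Cn. \tag{12}
$$
*For stagewise estimators (3), the bound (12) holds with the supremum taken over $\mathcal P_0$.*

Taking $n$ stages of size one in (10) shows that even a fully sequential trial without stage effects cannot improve on $n^{-r}$. Optimizing the schedule in Theorems 2 and 3 gives our main result.

**Theorem 4.** *For fixed $k\ge2$, as $n\to\infty$,*
$$
\mathcal R_{n,k}(\mathcal P_{\rm con})\asymp n^{-\alpha_{\rm con}},\qquad
\alpha_{\rm con}=\min\left\{r,\ \frac{(k-1)r}{1+(k-1)r}\right\},
$$
$$
\mathcal R_{n,k}(\mathcal P_{\rm dep})\asymp n^{-\alpha_{\rm dep}},\qquad
\alpha_{\rm dep}=\frac{r-r^k}{1-r^k},
$$
*with constants depending on $(\beta,d,L,k)$. Moreover:*

*(a) The hybrid and CDR designs attain these rates with, respectively,*
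$$
n_s=\left\lfloor\frac{\kappa}{4k}\min\{n,n^{s(1-\alpha_{\rm con})}\}\right\rfloor
\quad\text{and}\quad
n_s=\left\lfloor n^{(1-r^s)/(1-r^k)}\right\rfloor,\qquad s<k.
$$
*The remaining patients form stage $k$.*

*(b) Both rates are unchanged if each $n_s$ may be chosen at the preceding interim analysis, with $n$ and $k$ fixed in advance.*

*(c) In $\mathcal P_{\rm con}$, a fixed number $k$ of stages attains $n^{-r}$ if and only if $k\ge2+\lceil2\beta/d\rceil$. In $\mathcal P_{\rm dep}$, attaining $n^{-r}$ with pre-specified sizes requires $k\ge\log\log n/\log(1/r)-O(1)$, and $k=\lceil\log\log n/\log(1/r)\rceil$ suffices.*

For two stages, both exponents equal $r/(1+r)$. By (10) and (11), a pre-specified first stage must have size of order $n^{1/(1+r)}$ to attain this rate. For $k\ge3$ we have $\alpha_{\rm con}>\alpha_{\rm dep}$. Theorem 3 limits stagewise estimators to $n^{-\alpha_{\rm dep}}$ even when stage effects are absent and the true outcome regressions are supplied. The hybrid procedure thus improves on their worst-case excess risk by a power of $n$, while remaining exactly unbiased under constant stage effects. Table 1 gives examples.

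**Table 1.** Exponents $(\alpha_{\rm con},\alpha_{\rm dep})$, and the number of stages needed to attain $n^{-r}$ under constant stage effects.

| $\beta/d$ | $r$ | $k=2$ | $k=3$ | $k=4$ | Stages needed |
|---|---|---|---|---|---|
| 1/2 | 1/2 | (1/3, 1/3) | (1/2, 3/7) | (1/2, 7/15) | 3 |
| 1 | 2/3 | (2/5, 2/5) | (4/7, 10/19) | (2/3, 38/65) | 4 |
| 2 | 4/5 | (4/9, 4/9) | (8/13, 36/61) | (12/17, 244/369) | 6 |

## 6 Discussion

ZZL recommend moving from CIR to CDR as information accumulates. Under constant stage effects, a design of this form is minimax rate-optimal. Our version differs from theirs in that the CIR stages target $\pi_{\rm com}$, the CDR stage compensates for them, and the analysis pools across stages.

Our results concern rates and do not give sharp constants. Learning only from (6) permits an exact analysis but wastes a constant fraction of the information about the nuisance functions, and we have not studied finite-sample performance by simulation. The last assertion of Theorem 3 covers the linear representation (3). It does not cover the ZZL implementation in which weights and regressions are fitted to all the data, although (10)–(12) do apply to that implementation. Unknown smoothness, drift in the variances, and drift on the logit scale for binary outcomes remain to be studied.

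## Appendix: Proofs

Write $e=\sigma_A(W)\varepsilon(A)$, $w^*=w_{p_{\rm opt}}$ and $\psi=\tau(W)-\delta+w^*e$. For either value of $A$, we have $(w^*)^2v_A=(\sigma_1+\sigma_0)^2$. Consequently,
$$
E\psi=0,\qquad E\psi^2=V_{\rm opt}\qquad\text{under every propensity score.} \tag{A.1}
$$
Put $h_1=\sigma_1(\sigma_1+\sigma_0)$ and $h_0=-\sigma_0(\sigma_1+\sigma_0)$. Then $h_A=w^*v_A$ and $\operatorname{var}\tau+E(h_1-h_0)=V_{\rm opt}$.

### Proof of Theorem 1

As usual for a conditional mean restriction, the tangent space consists of the square-integrable sums $\ell_W+\ell_Y$ for which $\ell_W$ is a centered function of $W$ and
$$
E(\ell_Y\mid S,W,A)=0,\qquad E(e\ell_Y\mid S,W,A)=\dot m_A(W)+\dot\gamma_S(W).
$$
The $\dot m_a$ are unrestricted, and the $\dot\gamma_s$ have the form allowed for stage effects. The derivative of $\delta$ along such a score is $E(\tau\ell_W)+E(\dot m_1-\dot m_0)$.

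The function $\psi$ belongs to this space, with $\dot m_a=h_a$ and $\dot\gamma_s=0$. The corresponding derivative is $V_{\rm opt}$. Hence the efficient influence function satisfies $E\psi_{\rm eff}\psi=V_{\rm opt}$, and (A.1) gives
$$
E\psi_{\rm eff}^2=V_{\rm opt}+E(\psi_{\rm eff}-\psi)^2.
$$
The last term vanishes exactly when $\psi$ is a gradient, that is, when $E\{w^*(\dot m_A+\dot\gamma_S)\}=E(\dot m_1-\dot m_0)$ in all allowed directions. With $p=\sum_st_sp_s$, the left side equals
$$
E\left\{\frac{p\,\dot m_1}{p_{\rm opt}}-\frac{(1-p)\dot m_0}{1-p_{\rm opt}}\right\}
+\sum_st_sE\left\{\dot\gamma_s\frac{p_s-p_{\rm opt}}{p_{\rm opt}(1-p_{\rm opt})}\right\}.
$$
Varying the $\dot m_a$ and the $\dot\gamma_s$ separately yields the stated conditions. ∎

### Proof of Lemma 1

We first obtain a fourth-moment version of the classical regression rate (Stone, 1982). Suppose a response $X$ has $E(X^4\mid W)\le C$ and a regression function $f$ of Hölder norm at most $C$. Divide $[0,1]^d$ into $K^d$ equal cubes, where $K=\lfloor\nu^{1/(2\beta+d)}\rfloor$, and put $\nu'=\nu/K^d\ge\nu^r$.

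For one cube, let $\Psi$ be the vector of monomials of degree less than $\beta$ in coordinates rescaled to $[0,1]^d$, set to zero outside the cube. The density bound implies that the expectation of $\widehat\Gamma=\sum_i\Psi_i\Psi_i^\top/\nu'$ has eigenvalues at least $2c_1$, for a known $c_1>0$. Fit by least squares if the eigenvalues of $\widehat\Gamma$ are at least $c_1$, and use zero otherwise. Truncate the fit at the known bound for $|f|$.

Expanding fourth moments of independent sums gives $E|\widehat\Gamma-E\widehat\Gamma|^4\le C(\nu')^{-2}$. The eigenvalue condition therefore fails with probability at most $C(\nu')^{-2}$. Let $f_0$ be the Taylor polynomial of $f$ on the cube, so that $|f-f_0|\le CK^{-\beta}$ there. The vector $\sum_i\Psi_i\{X_i-f_0(W_i)\}/\nu'$ has mean $O(K^{-\beta})$ and fourth central moment $O\{(\nu')^{-2}\}$. It follows that
$$
\sup_xE|\widehat f(x)-f(x)|^4\le C\{K^{-4\beta}+(\nu')^{-2}\}\le C\nu^{-2r}. \tag{A.2}
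$$

Put $I_1=1\{U\le\kappa\}/\kappa$ and $I_0=1\{U>1-\kappa\}/\kappa$. Apply (A.2) to $I_aY$ and $I_aY^2$, whose regression functions are $m_{sa}$ and $m_{sa}^2+v_a$. The first fit is $\widehat m_{sa}$. Subtract its square from the second fit and truncate to $[L^{-2},L^2]$ to obtain $\widehat v_a$. Substitute $\widehat v_a$ into the formula for $p_{\rm opt}$ to obtain $\widehat p_s$. These operations are Lipschitz, so all three estimators satisfy (A.2).

To estimate $\rho_1=E(\sigma_1/\sigma_0)$, compute these fits on half of the patients. Over the other half, average
$$
\left(\frac{\widehat v_1}{\widehat v_0}\right)^{1/2}
\left\{1+\frac{I_1(Y-\widehat m_{s1})^2}{2\widehat v_1}-\frac{I_0(Y-\widehat m_{s0})^2}{2\widehat v_0}\right\}.
$$
Given the fits, this average has variance $O(1/\nu)$. Given also $W$, the mean of the summand is the first-order Taylor approximation to $(v_1/v_0)^{1/2}$ at $(\widehat v_1,\widehat v_0)$, plus $O\{\sum_a(\widehat m_{sa}-m_{sa})^2\}$. The conditional bias is thus bounded in absolute value by
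$$
C\sum_a\left(\|\widehat v_a-v_a\|^2+\|\widehat m_{sa}-m_{sa}\|^2\right).
$$
By (A.2), the mean squared error is $O(\nu^{-1}+\nu^{-2r})$. Estimate $\rho_0=E(\sigma_0/\sigma_1)$ in the same way. Truncating both estimates to $[L^{-2},L^2]$ and substituting them into (5) gives $\widehat\pi_s\in[2\kappa,1-2\kappa]$ with the required error. ∎

### Proof of Theorem 2

Let $\mathcal G_f$ be generated by the learning data of fold $f$ in all stages. We work with fold 1, the other case being symmetric. Given $\mathcal G_2$, all fitted functions and propensity scores used in fold 1 are fixed. Its observations are then independent, and identically distributed within each stage. Write $E_s$ for the corresponding expectation for one patient in stage $s$.

**Unbiasedness.** Each summand of (8) has conditional mean $\delta$.

For (9), put $\Delta_{sa}=m_{sa}-\widetilde m_{sa}$ and $b_s=E_sw_{\bar p}$. In $\mathcal P_{\rm con}$, we have $\Delta_{sa}=\Delta_{ka}+q_s$, where $q_s$ depends on neither $a$ nor $W$. By (7), any bounded functions $f_0,f_1$ satisfy
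$$
\sum_s\nu_sE_s\{w_{\bar p}f_A(W)\}=\nu E\{f_1(W)-f_0(W)\}.
$$
In particular, $\sum_s\nu_sb_s=0$. Taking $f_a=\Delta_{ka}$ shows that the first sum in (9) has conditional mean $\nu\delta+\sum_s\nu_sb_sq_s$. The second has conditional mean
$$
\sum_s\nu_sb_s\{E_k\Delta_{k1}(W)+q_s\}=\sum_s\nu_sb_sq_s.
$$
Hence $E(T_1\mid\mathcal G_2)=\nu\delta$ for both estimators. With the fitted functions held fixed, this calculation uses only the common law of $W$ and the additive form of the conditional means.

**An exact variance identity.** Let $\Phi_f$ be the sum of $\psi_i$ over fold $f$. Put $D_1=T_1-\nu\delta-\Phi_1$, and define $D_2$ likewise. We claim that
$$
n\,\mathcal E(\widehat\delta;P)=E(D_1+D_2)^2. \tag{A.3}
$$
In order of enrollment, the $\psi_i$ are martingale differences with conditional variance $V_{\rm opt}$, by (A.1). Thus $E(\Phi_1+\Phi_2)^2=nV_{\rm opt}$, and it suffices to show that $ED_1\Phi_1=ED_1\Phi_2=0$.

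For the first equality, condition on $\mathcal G_2$. Perturb the law of fold 1 by multiplying the density of $W$ by $1+t(\tau-\delta)$ and shifting $Y(a)$ by $th_a(W)$. The additive form is preserved, so $E_tT_1=\nu\delta_t$, whose derivative at zero is $\nu V_{\rm opt}$. For $f=f_1(W,A)+f_2(W,A)Y$ with bounded coefficients,
$$
\frac d{dt}E_tf\Big|_{t=0}=E\{(\tau-\delta)f\}+E(f_2h_A)=E(f\psi).
$$
Now $T_1$ is a linear combination of such functions and of products of two such functions of distinct patients. Independence and the product rule give $E(T_1\Phi_1\mid\mathcal G_2)=\nu V_{\rm opt}$. Since $\Phi_1$ has conditional mean zero and conditional variance $\nu V_{\rm opt}$, we obtain $ED_1\Phi_1=0$.

For the second equality, write $\Phi_2=\Phi_2'+\Phi_2''$, where $\Phi_2''$ is the sum of $w_i^*e_i$ over the patients of fold 2 with $\kappa<U_i\le1-\kappa$. Then $\Phi_2'$ is $\mathcal G_2$-measurable and $E(D_1\mid\mathcal G_2)=0$, so $ED_1\Phi_2'=0$. Next, condition on $\mathcal G_2$ and on $(W,U,Y(1),Y(0))$ for every patient of fold 1. This fixes $D_1$ and every assignment in fold 2, while the errors in $\Phi_2''$ retain mean zero. Thus $ED_1\Phi_2''=0$, which proves (A.3).

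**Part (a).** Here $D_1$ is a sum of conditionally independent, centered terms
$$
(\widehat m_{s1}-\widehat m_{s0}-\tau)+w_{p_s}(m_{sA}-\widehat m_{sA})+(w_{p_s}-w^*)e.
$$
Lemma 1 gives $ED_1^2\le C\sum_sn_s(n_s^{-r}+n_{s-1}^{-r})$. The stage sizes are nondecreasing, so (A.3) yields (a).

**Part (b).** By Lemma 1 and the density bounds, $E\|\Delta_{sa}\|^2\le Cn_s^{-r}$. As in part (a), the first sum in (9) minus $\Phi_1$ has conditional variance at most
$$
C\sum_s\nu_s\left(\|\Delta_{s0}\|^2+\|\Delta_{s1}\|^2+\|\bar p-p_{\rm opt}\|^2\right).
$$
Within stage $s$, write $w_{\bar p,i}=b_s+x_i$ and $A_iR_i/p_s(W_i)=\bar\Delta_s+y_i$, where $\bar\Delta_s=E_s\Delta_{s1}(W)$. The variables $x_i$ and $y_i$ are centered and have bounded variances. The contribution of stage $s$ to the second sum in (9) is
$$
\nu_sb_s\bar\Delta_s+b_s\sum_iy_i+\bar\Delta_s\sum_ix_i+\frac1{\nu_s-1}\sum_{i\ne j}x_iy_j.
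$$
Its conditional variance is at most $C(\nu_sb_s^2+\nu_s\|\Delta_{s1}\|^2+1)$, and different stages are conditionally independent.

It remains to bound $b_s=E_s[(p_s-\bar p)/\{\bar p(1-\bar p)\}]$. This expression vanishes at $(p_s,\bar p)=(\pi_{\rm com},p_{\rm opt})$. Therefore
$$
b_s^2\le C\{(p_s-\pi_{\rm com})^2+\|\bar p-p_{\rm opt}\|^2\},\qquad s<k.
$$
For the last stage, $\sum_s\nu_sb_s=0$ and the Cauchy–Schwarz inequality give $\nu_kb_k^2\le\sum_{s<k}\nu_sb_s^2$. Since $D_1$ is conditionally centered, Lemma 1 now yields
$$
ED_1^2\le C\Big\{n\,n_{k-1}^{-r}+kn^{1-r}+\sum_{s<k}n_s\,n_{s-1}^{-\min(1,2r)}\Big\}.
$$
Together with (A.3), this proves (b).

Finally, if either bound tends to zero, then $D_1+D_2=o_p(\sqrt n)$. The $\psi_i$ have constant conditional variance and bounded fourth moments, so the martingale central limit theorem gives asymptotic normality. ∎

### Proof of Theorem 3

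We combine Assouad's hypercube argument (see Tsybakov, 2009) with the integration by parts behind the van Trees inequality (Gill and Levit, 1995). The direction of differentiation is chosen after the data are seen. This lets the bound detect allocation errors that average to zero.

**The distributions.** Fix $s$, and put $N=N_{s-1}$ and $N'=N_s$. Let $c_0>0$ be a small constant. We use one of two families of functions $\phi_1,\dots,\phi_J$ with disjoint supports.

- The *constant family* has $J=1$ and $\phi_1\equiv u=c_0N^{-1/2}$. Put $\iota=1$.
- For the *bump family*, fix a nonzero smooth function $\phi$ with values in $[0,1]$ and compact support in $(0,1)^d$, and put $\iota=\int\phi^2$. Set $K=\lfloor N^{1/(2\beta+d)}\rfloor$, $J=K^d$ and $u=c_0K^{-\beta}$. Let $\phi_j(x)=u\phi\{K(x-x_j)\}$, where the $x_j$ are the lower corners of the cubes of side $1/K$.

In both cases, $\int\phi_j^2=\iota u^2/J$, $J\le N$, and $c_0^2\le Nu^2/J\le Cc_0^2$. Define
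$$
\Lambda=\iota N'u^2\ge\iota c_0^2J.
$$
Then $\Lambda=c_0^2N'/N$ for the constant family, and $\Lambda\ge\iota c_0^2N'/N^r$ for the bump family.

Take $W$ uniform and the errors independent standard normal. For $\omega\in\{-1,1\}^J$, $\theta\in[-1,1]$ and $\zeta\in[-1,1]^J$, set
$$
\sigma_a=1+(2a-1)\sum_j\omega_j\phi_j,\qquad
m_a=(2a-1)\frac{\theta\sigma_a}2,\qquad
\gamma_l=1\{l\le s\}\sum_j\zeta_j\phi_j.
$$
For small $c_0$, both sums have Hölder norm at most $1/2$, so these distributions belong to $\mathcal P_{\rm dep}$. The constant family lies in $\mathcal P_{\rm con}$. When $s=k$, the common shift can be absorbed into $m_a$, so the bump family lies in $\mathcal P_0$. In every case, $\delta=\theta$ and $V_{\rm opt}=4$.

Give $\omega$ the uniform prior. Independently, give $\theta,\zeta_1,\dots,\zeta_J$ independent priors with density $\lambda(x)\propto(1-x^2)^3$ on $[-1,1]$. This density is log-concave, and $\int(-\log\lambda)''\lambda<\infty$.

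**Unavoidable imbalance.** Number the patients in order of enrollment. Put $Z_i=2A_i-1$, $\varsigma_i=\sigma_{A_i}(W_i)\in[1/2,3/2]$, and
$$
G_j=\sum_{i\le N_s}\frac{Z_i\phi_j(W_i)}{\varsigma_i},\qquad H_j=\sum_{i\le N'}\phi_j(W_i)^2.
$$
We have $EH_j=\Lambda/J$. Since $J\le N'$, we also have $EH_j^2\le C(\Lambda/J)^2$.

Condition on all covariates, the external random numbers, and all parameters except $\omega_j$. Changing $\omega_j$ changes the conditional mean and standard deviation of $Y_i$ by at most $2\phi_j(W_i)$. By the chain rule for Kullback–Leibler divergence and Pinsker's inequality, the two laws of the first $N$ outcomes have total variation distance at most
$$
\Theta_j=C\Big\{\sum_{i\le N}\phi_j(W_i)^2\Big\}^{1/2}.
$$
With $C$ independent of $c_0$, the Cauchy–Schwarz inequality gives
$$
E\Theta_j\le Cc_0,\qquad \sum_jE(H_j\Theta_j)\le Cc_0\Lambda. \tag{A.4}
$$

Under this conditioning, the assignments through stage $s$ are functions of the first $N$ outcomes. Let $G_j^\pm$ and $\varsigma_i^\pm$ be the values obtained from the same assignments with $\omega_j=\pm1$. Then
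$$
|G_j^+|+|G_j^-|\ge G_j^--G_j^+=\sum_{i\le N_s}\frac{2\phi_j(W_i)^2}{\varsigma_i^+\varsigma_i^-}\ge\frac89\sum_{i\le N_s}\phi_j(W_i)^2. \tag{A.5}
$$
Integrate (A.5) against the minimum of the two laws, which has mass at least $1-\Theta_j$. Averaging and using (A.4), we obtain for small $c_0$
$$
\sum_jE|G_j|\ge\frac49\sum_jE\{H_j(1-\Theta_j)\}\ge\frac\Lambda4. \tag{A.6}
$$
Fix such a $c_0$.

**From imbalance to risk.** We may assume $|\widehat\delta|\le1$, since truncation reduces the risk on this family. Let $\varpi$ be the posterior density of $(\theta,\zeta)$ given $\omega$ and all the data, including the external random numbers. The assignment rule contributes no factor depending on $(\theta,\zeta)$, so $\varpi$ is proportional to the prior times the Gaussian likelihood.

For $t>0$, put $z_j=-t\operatorname{sign}(G_j)$ and $\partial=\partial_\theta+\sum_jz_j\partial_{\zeta_j}$. The $z_j$ are fixed given $\omega$ and the data. Both $\varpi$ and its gradient vanish on the boundary of the parameter cube. Integration by parts therefore gives
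$$
E\{(\widehat\delta-\theta)\,\partial\log\varpi\}=1,\qquad
\mathcal I:=E(\partial\log\varpi)^2=-E\,\partial^2\log\varpi.
$$
By the Cauchy–Schwarz inequality, the Bayes risk is at least $1/\mathcal I$.

The Gaussian means are linear in $(\theta,\zeta)$, and the variances do not involve these parameters. As $\lambda$ is log-concave and $|z_j|\le t$, the prior contributes at most $C(1+Jt^2)$ to $\mathcal I$. Using the disjoint supports of the $\phi_j$, we find
$$
\begin{aligned}
\mathcal I&\le E\sum_{i=1}^n\Big\{\frac{Z_i}2+1\{i\le N_s\}\sum_j\frac{z_j\phi_j(W_i)}{\varsigma_i}\Big\}^2+C(1+Jt^2)\\
&\le\frac n4+\sum_jE(z_jG_j)+4\sum_jE\Big\{z_j^2\sum_{i\le N_s}\phi_j(W_i)^2\Big\}+C(1+Jt^2).
\end{aligned} \tag{A.7}
$$
By (A.6) and $J\le C\Lambda$, this is at most $n/4-t\Lambda/4+Ct^2\Lambda+C$. A small constant $t$ gives $\mathcal I\le n/4-c\Lambda+C$. Convexity of $1/x$ now yields
$$
\frac n{\mathcal I}-4\ge\frac{16}n\Big(\frac n4-\mathcal I\Big)\ge\frac{c\Lambda-C}n.
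$$
The bump family with $s=k$ proves (10). The constant family proves (11), and the bump family with arbitrary $s$ proves (12).

**Stagewise estimators.** Use the bump family with $\theta=0$ and $\zeta=0$, which lies in $\mathcal P_0$. The errors of the stage averages in (3) are martingale differences, and the $l$th has conditional variance at least $V(p_l)/n_l$. Minimizing over the weights gives
$$
n\operatorname{var}_\omega\widehat\delta\ge\Big\{\sum_l\frac{n_l/n}{E_\omega V(p_l)}\Big\}^{-1}.
$$
Let $x_l=E_\omega\|p_l-p_{\rm opt}\|^2\le1$. By (2), $1/E_\omega V(p_l)\le1/(4+16x_l)\le1/4-x_l/5$. Hence
$$
\mathcal E\ge\frac{16}{5n}\sum_ln_lx_l.
$$
Changing $\omega_j$ changes $p_{\rm opt}$ by $\phi_j$. The two squared errors of any $p_l$, integrated over cube $j$, therefore sum to at least $\frac12\int\phi_j^2$. For $l\le s$, the argument leading to (A.6) shows that the average of $x_l$ over $\omega$ is at least $\frac14\iota u^2(1-Cc_0)\ge\iota u^2/8$. The average excess risk is thus at least $c\Lambda/n$. ∎

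### Proof of Theorem 4

When $k$ is fixed, constants may depend on it.

**Lower bounds for pre-specified sizes.** For $\mathcal P_{\rm con}$, let $Q$ be the larger of $nN_{k-1}^{-r}$ and $\max_sN_s/N_{s-1}$. Then $N_{k-1}\le\min(n,Q^{k-1})$. It follows that $Q\ge n^{1-r}$ and $Q^{1+(k-1)r}\ge n$, so $Q\ge n^{1-\alpha_{\rm con}}$.

For $\mathcal P_{\rm dep}$, let $Q=\max_sN_s/N_{s-1}^r$. Iteration gives $n\le Q^{1+r+\dots+r^{k-1}}$, so
$$
Q\ge n^{(1-r)/(1-r^k)}=n^{1-\alpha_{\rm dep}}. \tag{A.8}
$$
In both models, Theorem 3 bounds the worst-case excess risk below by $(cQ-C)/n$, and $Q\to\infty$.

**Part (a).** Both schedules satisfy the relevant conditions of Theorem 2 for large $n$. For the CDR schedule, every term $n_s/n_{s-1}^r$ is $O(n^{1-\alpha_{\rm dep}})$.

For the hybrid schedule, put $Q=n^{1-\alpha_{\rm con}}$. Then $n_1=O(Q)$ and
$$
n\,n_{k-1}^{-r}\le C\max\{n^{1-r},nQ^{-(k-1)r}\}\le CQ.
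$$
It remains to consider the stages $1<s<k$, which exist only if $k\ge3$. If $r\ge1/2$, then $n_s/n_{s-1}=O(Q)$. If $r<1/2$, then $\alpha_{\rm con}=r$, and
$$
n_sn_{s-1}^{-2r}\le Cn^{1-2r(1-r)}\le Cn^{1-r}=CQ.
$$
Theorem 2 gives the stated upper bounds.

**Part (b).** Only the lower bounds need proof. For $\mathcal P_{\rm con}$ with $\alpha_{\rm con}=r$, apply (10) with $n$ stages of size one, which covers every design in $\mathcal P_0$.

In the remaining cases we use threshold events of the kind used for batched bandits by Gao et al. (2019). Set $M_0=1$ and $M_k=n$. For $0<l<k$, set $M_l=\lfloor n^{l(1-\alpha_{\rm con})}\rfloor$ in $\mathcal P_{\rm con}$ and $M_l=\lfloor n^{(1-r^l)/(1-r^k)}\rfloor$ in $\mathcal P_{\rm dep}$. Both sequences are nondecreasing.

For each $l$, construct a family $(\phi_{lj})_j$ as in the proof of Theorem 3, with $N=M_{l-1}$ and $N'=M_l$. Use the constant family if the model is $\mathcal P_{\rm con}$ and $l<k$, and the bump family otherwise. Each family has $\Lambda\ge cc_0^2n^{1-\alpha}$, where $\alpha$ is the claimed exponent. Superimpose the families, with independent priors:
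$$
\sigma_a=1+(2a-1)\sum_{l,j}\omega_{lj}\phi_{lj},\qquad
m_a=(2a-1)\frac{\theta\sigma_a}2,\qquad
\gamma_s=\sum_{l\ge s}\sum_j\zeta_{lj}\phi_{lj}.
$$
The part of $\gamma_s$ with $l=k$ is absorbed into $m_a$. For $c_0$ small in terms of $k$, the sums have Hölder norm at most $1/2$ and the distributions lie in the required model. As before, $\delta=\theta$ and $V_{\rm opt}=4$.

The events $B_s=\{N_{s-1}\le M_{s-1},\ N_s\ge M_s\}$ cover the sample space, as is seen by taking the first $s$ with $N_s\ge M_s$. Fix $s$ such that $B=B_s$ has probability at least $1/k$ under the prior mixture. We repeat the proof of Theorem 3 for family $s$, conditioning the posterior also on all parameters of the other families. With $\bar H_j=\sum_{i\le N_s}\phi_{sj}(W_i)^2$, use the direction
$$
z_j=-t\operatorname{sign}(G_j)\,1_B\,H_j/\bar H_j,
$$
taken to be zero when $\bar H_j=0$. On $B$ we have $H_j\le\bar H_j$. Hence $|z_j|\le t$ and $z_j^2\bar H_j\le t^2H_j$, so the quadratic terms in (A.7) obey the same bounds as before.

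Given the covariates and random numbers, the first $M_{s-1}$ outcomes determine whether $B$ occurs. On $B$, they also determine $N_s$ and all assignments through stage $s$. The total variation bound $\Theta_j$ remains valid, because each patient's stage and treatment are determined by earlier outcomes. Multiply (A.5) by $1_BH_j/\bar H_j$ and integrate against the minimum of the two laws. The mass of $B$ under this minimum is at least its average probability under the two laws minus $\Theta_j$. Therefore
$$
-\sum_jE(z_jG_j)\ge\frac{4t}9\Big\{E\Big(1_B\sum_jH_j\Big)-\sum_jE(H_j\Theta_j)\Big\}
\ge\frac{4t\Lambda}9\Big(\frac1k-CM_s^{-1/2}-Cc_0\Big).
$$
The last step uses (A.4) and the fact that $\sum_jH_j$ has mean $\Lambda$ and standard deviation at most $C\Lambda M_s^{-1/2}$. For small $c_0$ and large $n$, the right side is at least $t\Lambda/(4k)$. With small $t$, (A.7) again gives $\mathcal I\le n/4-c\Lambda+C$, which proves the lower bound $cn^{-\alpha}$.

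**Part (c).** We have $\alpha_{\rm con}=r$ if and only if $k-1\ge1/(1-r)=1+2\beta/d$. A single stage is excluded by (10).

For $\mathcal P_{\rm dep}$, recall that the constants in Theorems 2 and 3 do not depend on $k$. By (A.8), $Q\ge n^{1-r}n^{(1-r)r^k}$. Excess risk $O(n^{-r})$ therefore requires $r^k\log n=O(1)$, which is the stated condition.

Conversely, let $k=\lceil\log\log n/\log(1/r)\rceil$, so that $r^k\log n\le1$. Take $n_s=\lceil2^{s-k-2}n^{1-r^s}\rceil$ for $s<k$, a variant of the grids of Perchet et al. (2016). For large $n$ these sizes satisfy the conditions of Theorem 2(a), and
$$
n_s/n_{s-1}^r\le C\,2^{(s-k)(1-r)}n^{1-r},\qquad s=1,\dots,k.
$$
Summing the geometric series gives excess risk $O(n^{-r})$. ∎
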